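# COMPETING WITH THE BEST CHOICE OF SUBPROBLEMS IN TWO-STAGE LINEAR PROGRAMS WITH NORMAL RIGHT-HAND SIDES

Claude

*Autonomous unpublished manuscript*

**Abstract.** When only the right-hand side of a two-stage stochastic linear program is random, a dual solution of one subproblem gives a valid cut for every scenario. Inexact oracles exploit this fact by solving few subproblems. We ask how close a rule for choosing these subproblems can come to the best choice in hindsight. For normal right-hand sides, we draw scenarios at random and shrink them toward their mean before solving. For each fixed $\theta>0$, the resulting method solves $K^{(1+1/\theta)^2+o(1)}$ subproblems and produces a feasible point and a valid lower bound. Their expected gap is at most $1+\theta$ times the smallest gap obtainable from any $K$ dual solutions, plus a term that vanishes, relative to the scale of the data, as $K$ grows. Neither the count nor the factor depends on any dimension of the problem. When the subproblem solver is a black box, the exponent is exactly optimal among nonadaptive oracles, and no adaptive method can lower it by more than one. Dual solutions of sampled scenarios that are not shrunk have no such guarantee, and neither do deterministic black-box rules. For log-concave right-hand sides a quasi-polynomial number of subproblems suffices. For general distributions with $m$ rows, a black-box rule may need $\exp(\Omega(\sqrt m))$.

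**Key words.** two-stage stochastic linear programs, inexact oracles, scenario selection, competitive analysis, oracle complexity

**AMS subject classifications.** 90C15, 90C25, 90C60

## 1. Introduction.

Decomposition methods for stochastic programs spend much of their time on second-stage subproblems. The L-shaped method [23] solves one linear program per scenario at each iteration, so a faithful description of uncertainty is expensive. When the recourse matrix and the second-stage cost are fixed, all subproblems have the same dual feasible set. One may then solve a few of them, keep their dual solutions in a *pool*, and assign to every other scenario the best member of the pool. The assignment needs only inner products, and the resulting cuts are always valid.

This device appears in the stochastic decomposition of Higle and Sen [11], where the solved scenarios are sampled. Oliveira, Sagastizábal, and Scheimberg [21] turned it into an oracle for the inexact bundle method of Kiwiel [13]. They solve one scenario from each group of nearly collinear right-hand sides, and they report almost exact solutions with large savings. Their analysis shows that the oracle error is bounded, by a constant that does not reflect which scenarios were chosen. Later methods control the error through accuracy on demand [20], adaptive partitions [22], or upper and lower interpolation between solved subproblems [18]. These methods converge, but their analyses do not compare the work done with the least work that would have sufficed.

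We study this comparison. Suppose that some $K$ dual solutions would give a good lower bound for the problem at hand. How many subproblems must be solved, and which ones, to obtain a bound that is nearly as good?

Covering arguments in the manner of [7] do not settle the question. With $k$ random variables and $M$ subproblems they give errors of order $M^{-2/k}$, even when two dual solutions would be enough. Choosing the best pool is a clustering problem for the Bregman divergence [3] of the second-stage value function. Approximation algorithms for such problems [1] assume that the divergence is comparable to a quadratic one, which fails for a polyhedral function. High-resolution formulas [6] concern smooth functions in fixed dimension.

The question is also an instance of the segmentation problems of [15]. Constant-factor guarantees are known for matroids with independent binary weights [10], but they concern the value of the pool and not its error. For normal data, De, Nadimpalli, O'Donnell, and Servedio [9] approximate a maximum of linear functions by a dimension-free number of pieces. Their pieces are shifted by constants and need not be valid cuts. To our knowledge, no earlier rule approximates the error of the best pool with polynomially many subproblems in arbitrary dimension.

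Our rule is simple. If $\mu$ is the mean right-hand side and $h$ is a sampled scenario, we solve the subproblem for

$$\mu+\rho\,(h-\mu),\qquad 0<\rho<1,$$

instead of $h$. For a normal distribution, about $K^{1/\rho^2}$ such subproblems give, up to a small additive term, at most $1/(1-\rho)$ times the error of the best pool of size $K$. This holds for every recourse matrix and in every dimension (Theorem 4.3). Shrinking the first-stage trial point as well gives the same guarantee for the optimality gap of the whole problem (Corollary 4.4).

With a black-box solver, the exponent $1/\rho^2$ is optimal for nonadaptive rules, and adaptive rules need at least $1/\rho^2-1$ (Theorem 5.1). Shrinkage is essential. The dual solutions of $N$ sampled scenarios, taken all together, can be worse than two well-chosen ones by a factor of order $\sqrt{k/\log N}$ (Proposition 5.2). No criterion for selecting among those scenarios can repair this loss.

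The reason shrinkage works is as follows. The best pool divides the scenarios into $K$ cells, and a cut is good on a cell when it is good at the mean of the cell. In high dimension a sampled scenario is far from that mean, and its dual solution can be poor there. A dual solution computed *between* the scenario and the mean of its cell has a controlled error. The cell means are unknown, but a cell of probability $1/K$ has its mean within $\sqrt{2\log K}$ standard deviations of $\mu$. Using $\mu$ in its place therefore costs only a polynomial factor in probability.

Several ingredients have precedents. Random codebooks with reduced variance are classical for normal sources under squared error [8, Chap. 10]. Separating at a point between a center and a trial point is the in-out strategy of [4]. Our outer method is stochastic approximation [19], with lower bounds analyzed as in [16]. For log-concave distributions we average small samples, as in the clustering algorithm of [12], and we use a comparison theorem of Bizeul and Klartag [5].

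Section 2 fixes the notation and the benchmarks. Section 3 isolates the property required of an oracle and gives a method that uses it. Section 4 constructs two oracles with this property. Section 5 contains the lower bounds, and section 6 some concluding remarks.

## 2. General setting.

We consider the problem

$$f_*:=\min_{x\in X}f(x),\qquad f(x):=c^\top x+\mathbb E\,[s(h-Tx)],\tag{2.1}$$

where the second-stage value at a right-hand side $d\in\mathbb R^m$ is

$$s(d)=\min\{q^\top y: Wy=d,\ y\ge0\}=\max\{u^\top d: W^\top u\le q\}.\tag{2.2}$$

Norms are Euclidean, logarithms are natural, and $t_+=\max\{t,0\}$. The following conditions hold throughout.

*Assumption 1.*

- The set $X\subset\mathbb R^n$ is nonempty, convex, and compact.
- Only $h$ is random, and $h=\mu+H\xi$, where $\xi\in\mathbb R^k$ has mean zero and finite variance.
- The matrix $W$ has full row rank, and the dual feasible set is nonempty.
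- For each $x\in X$, the subproblem at $h-Tx$ is feasible almost surely.

Let $\Pi$ be the convex hull of the dual vertices. The feasible right-hand sides form a closed convex cone, on which $s(d)=\max_{u\in\Pi}u^\top d$. We use this formula to define $s$ on all of $\mathbb R^m$. A *solve* at $d$ returns a maximizer $u\in\Pi$, chosen in any measurable way. Our methods solve only at convex combinations of vectors $h-Tx$ and $\mu-Tx$ with $x\in X$, and these are feasible.

A *pool* is a finite nonempty set $U\subset\Pi$. It defines the convex minorants

$$s_U(d):=\max_{u\in U}u^\top d\le s(d),\qquad f_U(x):=c^\top x+\mathbb E\,[s_U(h-Tx)]\le f(x).$$

The collinearity oracle of [21, sect. 4.1.1] returns the value and a subgradient of such a function $f_U$. Our benchmarks are

$$\epsilon_K(x):=\min_{|V|\le K}\big[f(x)-f_V(x)\big],\qquad \Gamma_K:=\min_{|V|\le K}\Big[f_*-\min_X f_V\Big],\tag{2.3}$$

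where $V$ ranges over pools. The minima exist by compactness. The first is the least oracle error at $x$, and the second is the least optimality gap, that $K$ dual solutions can give.

These benchmarks cover more than scenario selection. A method that knows the subproblem only through a set $V$ of $K$ answers cannot exclude that $\Pi=\operatorname{conv}V$. Hence it cannot certify a lower bound above $f_*-\Gamma_K$.

The same limit applies to aggregation into $K$ cells with probabilities $p_i$ and conditional means $\mu_i$. By the minimax theorem, the aggregated problem has the value $\min_X\{c^\top x+\sum_ip_iv_i^\top(\mu_i-Tx)\}$ for some $v_i\in\Pi$. This is at most $\min_Xf_V$ for $V=\{v_1,\dots,v_K\}$.

Additive errors are measured against the quantities

$$\Delta:=\max_{u,u'\in\Pi}\|H^\top(u-u')\|,\qquad G\ge\max_{u\in\Pi}\|c-T^\top u\|,\qquad D\ge\operatorname{diam}X,$$

with $G,D>0$. When $h$ is normal we take $\xi$ standard normal. Then $\Delta$ is the largest standard deviation of $(u-u')^\top h$.

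## 3. A method for competitive oracles.

Our oracles receive a center $x\in X$ and a trial point $z\in X$. They return a random pool $U$, using fresh randomness at each call. For $\theta>0$ and $\eta\ge0$, we call an oracle *$(K,\theta,\eta)$-competitive* if

$$\mathbb E\,f_U(z)\ \ge\ (1+\theta)\,f_V\!\left(\frac{z+\theta x}{1+\theta}\right)-\theta f(x)-\eta\tag{3.1}$$

for all $x,z\in X$ and all pools $V$ with $|V|\le K$. Taking $z=x$ gives

$$\mathbb E\,[f(x)-f_U(x)]\le(1+\theta)\,\epsilon_K(x)+\eta.\tag{3.2}$$

Such an oracle fits the inexact bundle method. The value and any subgradient of $f_U$ at $x$ satisfy [21, eq. (3.3)] with $\epsilon_g=0$ and $\epsilon_f=f(x)-f_U(x)$. Given $\beta\in(0,1)$, let the $j$th call merge $\lceil\log_2(2j^2/\beta)\rceil$ independent pools. By Markov's inequality and a union bound, with probability at least $1-\beta$ all calls have $\epsilon_f\le2(1+\theta)\sup_X\epsilon_K+2\eta$.

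A small pool may certify optimality and still describe $f$ badly away from the solution. We therefore aim at $\Gamma_K$ instead of $\sup_X\epsilon_K$, and this is why (3.1) involves two points. The next method first finds a center and then builds a lower bound. We write $P_X$ for the projection onto $X$.

**Algorithm 1 (center and certificate).**

*Step 0 (initialization).* Choose an integer $J\ge1$ and $x^1=z^1\in X$. Set $\tau=D/(G\sqrt J)$.

*Step 1 (center).* For $j=1,\dots,J$, draw a new scenario $h$, solve at $h-Tx^j$ to obtain $u$, and set $x^{j+1}=P_X(x^j-\tau(c-T^\top u))$. Let $\hat x$ be the average of $x^1,\dots,x^J$.

*Step 2 (certificate).* For $j=1,\dots,J$, call the oracle with center $\hat x$ and trial point $z^j$ to obtain $U^j$. Draw a new scenario $h$, choose $u\in U^j$ maximizing $u^\top(h-Tz^j)$, and set $g^j=c-T^\top u$ and $z^{j+1}=P_X(z^j-\tau g^j)$.

*Step 3 (output).* Return $\hat x$ and $U=U^1\cup\dots\cup U^J$.

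The algorithm evaluates no integrals, and $\min_Xf_U\le f_*\le f(\hat x)$ holds on every run. In computations, (2.1) is usually replaced by a problem with $N$ sampled scenarios. We write $f^N$ and $f^N_U$ for the corresponding sample averages. Then $\min_Xf^N_U$ is a valid lower bound for the sampled problem and needs no further solves.

**THEOREM 3.1.** *If the oracle is $(K,\theta,\eta)$-competitive, then*

$$\mathbb E\Big[f(\hat x)-\min_Xf_U\Big]\le(1+\theta)\Gamma_K+\eta+\frac{(3+\theta)GD}{\sqrt J}.\tag{3.3}$$

*For $N$ independent scenarios drawn independently of the algorithm, $\mathbb E[f^N(\hat x)-\min_Xf_U^N]$ is at most the right-hand side of (3.3) plus $GD/\sqrt N$.*

*Proof.* Consider any sequence $y^{j+1}=P_X(y^j-\tau g^j)$ in $X$ with $\|g^j\|\le G$. Summing the inequalities $\|y^{j+1}-y\|^2\le\|y^j-y\|^2-2\tau(y^j-y)^\top g^j+\tau^2G^2$ gives

$$\frac1J\sum_{j=1}^J(y^j-y)^\top g^j\le\frac{GD}{\sqrt J}\qquad\text{for all }y\in X.\tag{3.4}$$

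The directions in Step 1 are unbiased estimates of subgradients of $f$. Thus (3.4) and convexity give $\mathbb Ef(\hat x)-f_*\le GD/\sqrt J$.

In Step 2, let $\bar g^j$ be the expectation of $g^j$ given everything that precedes its new scenario. Then $\bar g^j\in\partial f_{U^j}(z^j)$. The vectors $e^j=\bar g^j-g^j$ are martingale differences with $\mathbb E\|e^j\|^2\le G^2$. Since $f_U\ge f_{U^j}$, every $z\in X$ satisfies

$$f_U(z)\ge\frac1J\sum_{j=1}^J\Big[f_{U^j}(z^j)+(z-z^j)^\top g^j+(z-z^1)^\top e^j+(z^1-z^j)^\top e^j\Big].$$

The average of the second terms is at least $-GD/\sqrt J$, by (3.4). The average of the third terms is at least $-D\|J^{-1}\sum_je^j\|$, whose expectation is at least $-GD/\sqrt J$. The fourth terms do not involve $z$ and have mean zero. To the first terms we apply (3.1), with a pool $V$ attaining $\Gamma_K$. We obtain

$$\mathbb E\min_Xf_U\ge(1+\theta)(f_*-\Gamma_K)-\theta\,\mathbb Ef(\hat x)-\eta-\frac{2GD}{\sqrt J},$$

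and (3.3) follows.

For the last assertion, condition on $\hat x$ and $U$, and let $F_j(x)=c^\top x+s_U(h_j-Tx)$ for the sampled scenarios $h_1,\dots,h_N$. Apply (3.4) with $N$ in place of $J$ and with $g^j\in\partial F_j(y^j)$. This gives $\min_Xf_U^N\ge N^{-1}\sum_jF_j(y^j)-GD/\sqrt N$. The point $y^j$ is independent of $h_j$, so $\mathbb EF_j(y^j)\ge\min_Xf_U$. Finally, $\mathbb Ef^N(\hat x)=f(\hat x)$. ∎

## 4. Defining competitive oracles.

We first reduce (3.1) to a statement about single cells. Fix $x,z\in X$, $\theta>0$, and a pool $V=\{v_1,\dots,v_K\}$, with repetitions allowed. Let $w=(z+\theta x)/(1+\theta)$.

Let $C_i$ be the set of $y\in\mathbb R^k$ for which $i$ is the first index maximizing $v_i^\top(\mu+Hy-Tw)$. These convex sets partition $\mathbb R^k$, and we ignore those of probability zero. Define

$$p_i=\mathbb P(\xi\in C_i),\qquad \zeta_i=\mathbb E[\xi\mid\xi\in C_i],\qquad d_i=\mu+H\zeta_i-Tz.$$

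The error of $v_i$ at the center, and its average over the cell, are

$$\varphi_i(y)=s(\mu+Hy-Tx)-v_i^\top(\mu+Hy-Tx),\qquad\bar\varphi_i=\mathbb E[\varphi_i(\xi)\mid\xi\in C_i].$$

The function $\varphi_i$ is finite, convex, and nonnegative on $\mathbb R^k$. The shortfall of a pool $U$ on cell $i$ is

$$R_i=\big(v_i^\top d_i-s_U(d_i)\big)_+.$$

These objects appear only in the analysis.

**LEMMA 4.1.** *For every pool $U$ the following statements hold.*

(i) $f_U(z)\ge(1+\theta)f_V(w)-\theta f(x)-\sum_ip_i(R_i-\theta\bar\varphi_i)$.

(ii) *If $U$ contains a solution at $\mu-Tz$, then $R_i\le\Delta\|\zeta_i\|$.*

(iii) *If $U$ contains a solution at $(1-\rho)d_i+\rho(\mu+Hy-Tx)$ for some $y\in\mathbb R^k$ and $\rho\in(0,1)$, then $R_i\le\frac{\rho}{1-\rho}\varphi_i(y)$.*

*Proof.* The affine function $\ell(x')=c^\top x'+\sum_ip_iv_i^\top(\mu+H\zeta_i-Tx')$ satisfies $\ell(w)=f_V(w)$ and $\ell(x)=f(x)-\sum_ip_i\bar\varphi_i$. Jensen's inequality on each cell gives

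$$f_U(z)\ge c^\top z+\sum_ip_is_U(d_i)\ge\ell(z)-\sum_ip_iR_i.$$

Since $\ell(z)=(1+\theta)\ell(w)-\theta\ell(x)$, item (i) follows.

If $u$ is optimal at $\mu-Tz$, then $(v_i-u)^\top d_i\le(v_i-u)^\top H\zeta_i\le\Delta\|\zeta_i\|$. This proves (ii).

For (iii), put $d=\mu+Hy-Tx$ and let $u\in U$ be optimal at $(1-\rho)d_i+\rho d$. Comparing $u$ with $v_i$ at this right-hand side gives

$$(1-\rho)(v_i-u)^\top d_i\le\rho\,(u-v_i)^\top d\le\rho\,(s(d)-v_i^\top d)=\rho\,\varphi_i(y).\qquad∎$$

It remains to produce right-hand sides of the form in (iii) without knowing the cells.

### 4.1. Shrinking scenarios.

The argument for normal data uses only two properties of the distribution.

*Assumption 2.* The vector $\xi$ has a density $e^{-\Psi}$, with $\Psi$ differentiable on $\mathbb R^k$. There is $\kappa>0$ such that, for all $y,v\in\mathbb R^k$,

$$\Psi(y+v)\le\Psi(y)+v^\top\nabla\Psi(y)+\tfrac12\|v\|^2,\qquad\mathbb E\,e^{v^\top\xi}\le e^{\kappa^2\|v\|^2/2}.$$

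Every normal $h$, with any covariance, satisfies this assumption with $\kappa=1$.

Smoothed scenario sets satisfy it too. Let $\xi=\xi_0+g$, where $g$ is standard normal and $\xi_0$ is centered and independent of $g$. Suppose that $\|\xi_0\|\le r$, or only that the components of $\xi_0$ are independent and bounded by $r$ in absolute value. Up to a constant, $\Psi(y)-\|y\|^2/2$ equals the concave function $-\log\mathbb E\exp(y^\top\xi_0-\|\xi_0\|^2/2)$. Hoeffding's lemma then gives Assumption 2 with $\kappa=\sqrt{1+r^2}$.

**Inexact Oracle 1 (shrinkage strategy).**

*Step 0 (initialization).* The points $x,z\in X$, a number $\theta>0$, and an integer $M\ge1$ are given. Set $\rho=\theta/(1+\theta)$.

*Step 1 (mean scenario).* Solve at $\mu-Tz$.

*Step 2 (shrunken scenarios).* Draw independent scenarios $h_1,\dots,h_M$ and solve at

$$(1-\rho)(\mu-Tz)+\rho\,(h_j-Tx),\qquad j=1,\dots,M.$$

*Step 3 (output).* Return the pool $U$ of all the solutions found.

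The oracle needs only the mean of $h$ and a way to sample it. It does not use $K$ or $\kappa$, and its solves can run in parallel. Set

$$\alpha:=(1+\kappa/\theta)^2,\tag{4.1}$$

so that $\alpha=1/\rho^2$ for normal data. We write $\mathbb P(A)$ for $\mathbb P(\xi\in A)$. The next lemma is a translation estimate of the classical Cameron–Martin type.

**LEMMA 4.2.** *Let Assumption 2 hold. Let $A\subset C$ be Borel sets with $\mathbb P(A)>0$, and let $\zeta=\mathbb E[\xi\mid\xi\in C]$. Then*

$$\|\zeta\|\le\kappa\sqrt{2\log(1/\mathbb P(C))}\qquad\text{and}\qquad\mathbb P(A+\zeta/\theta)\ge\mathbb P(A)^\alpha.$$

*Proof.* Suppose that a random vector $Z$ satisfies $\mathbb Ee^{v^\top Z}\le e^{\sigma^2\|v\|^2/2}$ for all $v$. Let $\bar Z$ be its conditional mean on an event of probability $p$. Jensen's inequality gives $p\,e^{v^\top\bar Z}\le e^{\sigma^2\|v\|^2/2}$, and the choice $v=\bar Z/\sigma^2$ yields

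$$\|\bar Z\|\le\sigma\sqrt{2\log(1/p)}.\tag{4.2}$$

This proves the first claim. For all $v$, we also have

$$1=\int e^{-\Psi(y+v)}dy\ge e^{-\|v\|^2/2}\,\mathbb E\,e^{-v^\top\nabla\Psi(\xi)}.$$

Hence (4.2) applies to $Z=\nabla\Psi(\xi)$ with $\sigma=1$.

Put $\lambda=\log(1/\mathbb P(A))$ and $v=\zeta/\theta$. Since $A\subset C$, we have $\|v\|\le(\kappa/\theta)\sqrt{2\lambda}$. By Assumption 2, Jensen's inequality, and (4.2),

$$\begin{aligned}\mathbb P(A+v)=\int_Ae^{-\Psi(y+v)}dy&\ge\mathbb P(A)\exp\Big(-v^\top\mathbb E[\nabla\Psi(\xi)\mid\xi\in A]-\tfrac12\|v\|^2\Big)\\&\ge\exp\Big(-\lambda-\frac{2\kappa}{\theta}\lambda-\frac{\kappa^2}{\theta^2}\lambda\Big)=e^{-\alpha\lambda}.\qquad∎\end{aligned}$$

**THEOREM 4.3.** *Under Assumptions 1 and 2, the Inexact Oracle 1 is $(K,\theta,\eta)$-competitive for every $K\ge1$, with*

$$\eta=\kappa\,\Delta\,K\,M^{-1/\alpha}\sqrt{1+2\log M}.\tag{4.3}$$

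*Proof.* Fix a cell $i$ and write $h_j=\mu+H\xi_j$. If $\xi_j=y+\zeta_i/\theta$, then, because $\rho/\theta=1-\rho$, the $j$th right-hand side in Step 2 equals

$$(1-\rho)d_i+\rho\,(\mu+Hy-Tx).$$

In that case Lemma 4.1(iii) gives $R_i\le\theta\varphi_i(y)$.

For $r\ge0$ let $A_r=\{y\in C_i:\theta\varphi_i(y)\le r\}$ and $F(r)=\mathbb P(A_r)/p_i$. We have just shown that $R_i\le r$ whenever some $\xi_j$ lies in $A_r+\zeta_i/\theta$. With $b=p_iM^{1/\alpha}$, Lemma 4.2 gives

$$\mathbb P(R_i>r)\le\exp\big(-(bF(r))^\alpha\big)\le1-F(r)+\frac1b.\tag{4.4}$$

The last inequality is trivial if $bF\le1$. Otherwise it follows from $\exp(-(bF)^\alpha)\le e^{-bF}\le1-F+Fe^{-b}$, where we used $\alpha\ge1$ and the convexity of the exponential.

By Lemmas 4.1(ii) and 4.2, $R_i$ never exceeds $r_i:=\kappa\Delta\sqrt{2\log(1/p_i)}$. If $b\ge1$, integrate (4.4) over $[0,r_i]$ and use $\int_0^\infty(1-F(r))\,dr=\theta\bar\varphi_i$. If $b<1$, use $R_i\le r_i$ directly. In both cases, with $t=M^{-1/\alpha}$,

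$$p_i(\mathbb ER_i-\theta\bar\varphi_i)\le\kappa\Delta\min\{p_i,t\}\sqrt{2\log(1/p_i)}\le\kappa\Delta\,t\sqrt{1+2\log(1/t)}.$$

The second inequality is clear if $p_i\ge t$. If $p_i<t$, it holds because $p\sqrt{1+2\log(1/p)}$ increases on $(0,1]$. Since $1/t\le M$, summing over at most $K$ cells and applying Lemma 4.1(i) proves the theorem. ∎

Combining this theorem with Theorem 3.1 gives the main result.

**COROLLARY 4.4.** *Let Assumptions 1 and 2 hold, and let $\theta>0$, $K\ge1$, and $\delta\in(0,1)$. For suitable $J$ and $M$, Algorithm 1 with the Inexact Oracle 1 makes at most*

$$C\,\delta^{-2}\left(\frac K\delta\sqrt{\log\frac{2K}{\delta}}\right)^{\alpha}$$

*solves, where $C$ depends only on $\theta$ and $\kappa$, and*

$$\mathbb E\Big[f(\hat x)-\min_Xf_U\Big]\le(1+\theta)\,\Gamma_K+\delta\,(\Delta+GD).\tag{4.5}$$

*For normal $h$, the exponent is $\alpha=(1+1/\theta)^2$.*

*Proof.* Take $J=\lceil(3+\theta)^2/\delta^2\rceil$ and $M=\lceil(C_0(K/\delta)\sqrt{\log(2K/\delta)})^\alpha\rceil$. If $C_0$ is large enough in terms of $\theta$ and $\kappa$, then (4.3) gives $\eta\le\delta\Delta$. The algorithm makes $J(M+2)$ solves, and (3.3) gives (4.5). ∎

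For fixed $\theta$ and $\kappa$, the choice $\delta=1/\log K$ gives $K^{\alpha+o(1)}$ solves. Every exponent above one is obtained with a constant factor $1+\theta$, and every factor above one with a constant exponent.

The dependence on $K$ becomes nearly linear if a logarithmic factor is accepted. For normal $h$ and $M\ge2$, take $\theta=\log M$. Then $1/\alpha\ge1-2/\log M$, and (3.2) gives

$$\mathbb E\,[f(x)-f_U(x)]\le\min_{K\ge1}\left\{(1+\log M)\,\epsilon_K(x)+\frac{e^2K\Delta\sqrt{1+2\log M}}{M}\right\}.\tag{4.6}$$

The estimates (3.2) and (4.6) concern a single point $x$. They remain valid when $T$ is random and $(h,T)$ is jointly normal. It suffices to treat $h-Tx$ as the right-hand side and to compute $\Delta$ for this vector.

### 4.2. Averaging scenarios.

Assumption 2 excludes distributions with bounded support, such as uniform ones. For log-concave distributions we obtain the shrinkage in another way. If several scenarios fall in the same cell, their average is already drawn toward the mean of that cell.

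**Inexact Oracle 2 (averaging strategy).**

*Step 0 (initialization).* The points $x,z\in X$, a number $\theta\in(0,1]$, and integers $M,t\ge1$ are given. Set $\rho=\theta/(4+\theta)$.

*Step 1 (mean scenario).* Solve at $\mu-Tz$.

*Step 2 (averaged scenarios).* For $j=1,\dots,M$, let $\bar h_j$ be the average of $t$ new independent scenarios, and solve at $\bar h_j-T((1-\rho)z+\rho x)$.

*Step 3 (output).* Return the pool $U$ of all the solutions found.

We use three known facts about a random vector $Y\in\mathbb R^k$, $k\ge2$, that has a log-concave density and is isotropic, that is, centered with identity covariance. In this subsection, $C$ denotes absolute constants.

(a) For every unit vector $a$, the variable $a^\top Y$ has density at most $1$, and $\mathbb P(a^\top Y\ge0)\ge1/e$; see [17, sect. 5].

(b) Every $1$-Lipschitz function of $Y$ has variance at most $C\log k$; see [14].

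(c) If $\gamma$ is finite, nonnegative, convex, and positively homogeneous, and $g$ is standard normal, then

$$(C\log k)^{-1}\,\mathbb E\gamma(g)\le\mathbb E\gamma(Y)\le C\log k\ \mathbb E\gamma(g).$$

This is [5, Thm. 1.5 and Cor. 1.6]. The upper bound goes back to Eldan and Lehec.

**LEMMA 4.5.** *Let $Y$ have a log-concave density on $\mathbb R^k$, $k\ge2$, and mean $\zeta$. Let $\varphi$ be finite, convex, and nonnegative, with $\bar\varphi=\mathbb E\varphi(Y)<\infty$. Let $\rho\in(0,1)$, and let $\bar Y$ be the average of $t\ge C\rho^{-2}\log^5k$ independent copies of $Y$. Then*

$$\mathbb P\Big(\varphi\big(\zeta+(\bar Y-\zeta)/\rho\big)\le4\bar\varphi\Big)\ge\tfrac12.$$

*Proof.* After an affine change of variables, $Y$ is isotropic. The closed convex set $S=\{\varphi\le4\bar\varphi\}$ has probability at least $3/4$. It contains the ball of radius $1/10$ about the origin. Otherwise, by (a), it would miss a half-space of probability at least $1/e-1/10>1/4$.

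The gauge $\gamma$ of $S$ is therefore $10$-Lipschitz, and $\mathbb P(\gamma(Y)\le1)\ge3/4$. Fact (b) and Chebyshev's inequality give $\mathbb E\gamma(Y)\le C\sqrt{\log k}$. The vector $\sqrt t\,\bar Y$ is also isotropic and log-concave. Applying (c) to both vectors yields

$$\mathbb E\gamma(\bar Y)\le\frac{C\log^2k}{\sqrt t}\,\mathbb E\gamma(Y)\le\frac{C\log^{5/2}k}{\sqrt t}\le\frac\rho2.$$

By Markov's inequality, $\bar Y/\rho\in S$ with probability at least $1/2$. ∎

**THEOREM 4.6.** *Let Assumption 1 hold, and let $\xi$ be isotropic with a log-concave density on $\mathbb R^k$, $k\ge2$. For $\theta\in(0,1]$ and $t=\lceil C\theta^{-2}\log^5k\rceil$, the Inexact Oracle 2 is $(K,\theta,\eta)$-competitive for every $K$, with $\eta=K\Delta(2/M)^{1/(2t)}$. Consequently, Algorithm 1 attains (4.5) with $(2K/\delta)^{O(\theta^{-2}\log^5k)}$ solves.*

*Proof.* Fix a cell $i$. It is convex, so the law of $\xi$ conditioned on $C_i$ is log-concave. Write $\bar h_j=\mu+H\bar\xi_j$ and $y=\zeta_i+(\bar\xi_j-\zeta_i)/\rho$. The $j$th right-hand side in Step 2 is then $(1-\rho)d_i+\rho(\mu+Hy-Tx)$.

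With probability $p_i^t$, all $t$ scenarios of this average belong to the cell. Given this event, Lemma 4.5 shows that $\varphi_i(y)\le4\bar\varphi_i$ with probability at least $1/2$. Since $4\rho/(1-\rho)=\theta$, Lemma 4.1(iii) then gives $R_i\le\theta\bar\varphi_i$. With $b=(2/M)^{1/t}$, it follows that

$$\mathbb P(R_i>\theta\bar\varphi_i)\le\exp\big(-(p_i/b)^t\big)\le\min\{1,b/p_i\}.$$

Isotropy and the Cauchy–Schwarz inequality give $\|\zeta_i\|\le p_i^{-1/2}$. By Lemma 4.1(ii),

$$p_i(\mathbb ER_i-\theta\bar\varphi_i)\le\Delta\sqrt{p_i}\,\min\{1,b/p_i\}\le\Delta\sqrt b.$$

Lemma 4.1(i) proves the first claim. For the second, apply Theorem 3.1 with $M=\lceil2(K/\delta)^{2t}\rceil$ and $J=\lceil16/\delta^2\rceil$. ∎

## 5. Assessment of optimality.

### 5.1. Main features of the model.

For lower bounds it suffices to take $X=\{0\}$. The gap left by a pool is then

$$e(U):=\mathbb E\,[s(h)-s_U(h)],\qquad\text{and}\qquad\Gamma_K=\min_{|V|\le K}e(V).$$

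Every nonempty polytope is the dual feasible set of a subproblem with complete recourse. An instance is therefore given by the law of $h$, a polytope $\Pi$, and a solver that returns maximizers over $\Pi$. We place no limit on the number of facets of $\Pi$.

A *rule* knows the law of $h$ and learns about $\Pi$ only through solves. It may be randomized and may solve at arbitrary right-hand sides. Its pool $U$ consists of the answers received. As noted in section 2, it cannot certify any lower bound above $\mathbb Es_U(h)$. A rule is *nonadaptive* if it chooses all its right-hand sides before seeing any answer.

We use the following standard estimates [24], in which $g\in\mathbb R^k$ is standard normal and $t\ge0$. For vectors $y,y_1,\dots,y_M$ of norm at most one,

$$\mathbb E(y^\top g-t)_+\le e^{-t^2/2},\qquad\mathbb E\max_{j\le M}(y_j^\top g)_+\le\sqrt{2\log(M+1)}.\tag{5.1}$$

A $1$-Lipschitz function of $g$ has variance at most one, and falls at least $t$ below its mean with probability at most $e^{-t^2/2}$. If $v$ is uniform on $\{\pm k^{-1/2}\}^k$, then for every $d\in\mathbb R^k$,

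$$\mathbb P\big(v^\top d>t\|d\|/\sqrt k\big)\le e^{-t^2/2}.\tag{5.2}$$

### 5.2. The exponent for normal data.

Fix $\theta>0$. We call an exponent $a\ge0$ *attainable* if there are numbers $\delta_K\to0$ and, for all large $K$, a rule with at most $K^a$ solves such that

$$\mathbb E\,e(U)\le(1+\theta)\Gamma_K+\delta_K\Delta\tag{5.3}$$

on every instance with normal $h$, in every dimension.

**THEOREM 5.1.** *For nonadaptive rules, the infimum of the attainable exponents is exactly $(1+1/\theta)^2$. For arbitrary rules, it lies between $(1+1/\theta)^2-1$ and $(1+1/\theta)^2$.*

*Proof.* The Inexact Oracle 1 is nonadaptive, so Theorem 4.3 gives both upper bounds. For the lower bounds, put $\rho=\theta/(1+\theta)$, so that $1+\theta=1/(1-\rho)$. We construct random instances on which (5.3) fails on average. All limits are taken as $K\to\infty$.

Set $k=K$ and $L=\sqrt{2\log K}$. Let $B\subset\mathbb R^k$ be a polytope that contains the unit ball and lies in the ball of radius $1+1/K$. Its support function $s_B$ satisfies $s_B(d)\ge\|d\|$ and $\mathbb E|s_B(g)/\sqrt k-1|\to0$.

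Let $v_1,\dots,v_{K-1}$ be independent and uniform on $\{\pm k^{-1/2}\}^k$. By (5.2), with probability $1-o(1)$ all their pairwise inner products are at most $K^{-1/4}$. On this event, the Sudakov–Fernique comparison with independent normal variables [24] gives

$$\mathbb E_g\max_iv_i^\top g\ge(1-o(1))L.\tag{5.4}$$

The left-hand side is nonnegative for every choice of the $v_i$.

*Arbitrary rules.* Suppose that $a+1<\rho^{-2}$, and choose $\beta$ with $\sqrt{a+1}<\beta<1/\rho$. Let $h=g$ and

$$\Pi_0=\frac{\beta L}{\sqrt k}B,\qquad\Pi=\operatorname{conv}\big(\Pi_0\cup\{v_1,\dots,v_{K-1}\}\big).$$

For large $K$ we have $\Delta\le2$. By (5.1), $\mathbb E(\max_iv_i^\top g-\beta L)_+\le K^{1-\beta^2}\to0$. Hence $\mathbb Es(g)=(\beta+o(1))L$, uniformly in the $v_i$. Using the pool $\{v_i\}$ and (5.4), we see that the average of $\Gamma_K$ is at most $(\beta-1+o(1))L$.

Fix a solver for $\Pi_0$. Let the solver for $\Pi$ give the same answer whenever that answer is optimal in $\Pi$. Fix the random seed of the rule and run it on $\Pi_0$. The right-hand sides of this run do not depend on the $v_i$. By (5.2), the probability that some $v_i$ is strictly better than the answer at one of them is at most $K^{a+1-\beta^2}\to0$.

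Outside this event, the run on $\Pi$ is identical and $U\subset\Pi_0$. Then (5.1) gives $\mathbb Es_U(g)\le O(L^2/\sqrt k)=o(1)$. The average of $e(U)$ is therefore at least $(\beta-o(1))L$. Now (5.3) implies $\beta\le(\beta-1)/(1-\rho)$, that is, $\beta\ge1/\rho$. This is a contradiction.

*Nonadaptive rules.* Suppose that $a<\rho^{-2}$. Choose $\sigma\in(\rho,1)$ with $\sigma^{-2}>a$, and then $b\in(0,1)$ with $b^2(1+\sigma^{-2})>a+1$. Put $A=1/(1-b)$. Let $h=(g,1)$ and $\Pi=\Pi_1+\Pi_2$, where

$$\Pi_1=\operatorname{conv}\big(\{0\}\cup\{L(y/\sqrt k,-\sigma):y\in B\}\big),\qquad\Pi_2=\operatorname{conv}\big(\{0\}\cup\{A(v_i,-bL):i<K\}\big).$$

Then $\Delta\le2A+o(1)$ and $s(h)=s_1+s_2$, with

$$s_1=L\big(s_B(g)/\sqrt k-\sigma\big)_+,\qquad s_2=A\big(\max_iv_i^\top g-bL\big)_+.$$

The $K$ points generating $\Pi_2$ belong to $\Pi$. Thus $\Gamma_K\le\mathbb Es_1=(1-\sigma+o(1))L$.

The solver returns $u'+u''$, where $u'$ and $u''$ are maximizers among the points generating $\Pi_1$ and $\Pi_2$, respectively. It takes $u'\ne0$ whenever possible and $u''=0$ whenever possible. Let $I$ be the set of indices $i$ for which some answer has $u'=0$ and $u''=A(v_i,-bL)$.

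If a right-hand side $(d,d_0)$ produces such an answer, then $\|d\|<\sigma\sqrt k\,d_0$ and $v_i^\top d>bLd_0$. Hence $v_i^\top d>(bL/\sigma)\|d\|/\sqrt k$. The right-hand sides do not depend on the $v_i$, so (5.2) gives $\mathbb E|I|\le K^{a+1-b^2/\sigma^2}$.

Let $Z_1=\sum_{i\in I}A(v_i^\top g-bL)_+$. Let $Z_2$ be the maximum of $L(y^\top g)_+/\sqrt k$ over the vectors $y$ that occur in answers with $u'\ne0$, or zero if there are none. By (5.1),

$$\mathbb EZ_1\le AK^{a+1-b^2/\sigma^2-b^2}\to0,\qquad\mathbb EZ_2=O(L^2/\sqrt k)\to0.$$

At $h$, an answer with $u'=0$ has value at most $Z_1$. Any other answer has value at most $Z_2-\sigma L+s_2$. Therefore

$$s(h)-s_U(h)\ge s_1+\min\{s_2,\sigma L\}-Z_1-Z_2.$$

When (5.4) holds, $s_2$ has mean at least $(1-o(1))L$ and variance at most $A^2$. It then exceeds $\sigma L$ with probability $1-o(1)$. So the average of $e(U)$ is at least $(1-o(1))L$. Now (5.3) implies $1\le(1-\sigma)/(1-\rho)$, which contradicts $\sigma>\rho$. ∎

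In particular, as $\theta\to0$, the best exponent among all rules is $\theta^{-2}+2\theta^{-1}+O(1)$.

### 5.3. Selection among sampled scenarios.

The collinearity oracle of [21] and stochastic decomposition [11] take their dual solutions from actual scenarios. The next example applies to every such choice, even one made with full knowledge of the subproblem. Its recourse charges for total deviation beyond a free allowance.

**PROPOSITION 5.2.** *Let $2\le N\le e^{k/1600}$. There is an instance with normal $h$, and with $O(k)$ rows and columns, such that $\Gamma_2\le2\sqrt{\log N}+1$ and the following holds. With probability at least $1-1/N$, the pool obtained by solving $N$ independent scenarios and the mean scenario has $e(U)\ge\sqrt k/10$. The same bound then holds for every smaller pool contained in it.*

*Proof.* Put $\lambda=2\sqrt{\log N}\le\sqrt k/20$ and $r=\sqrt{2k/\pi}-\lambda$. Let $h=(g_0,g,1)$, with $(g_0,g)$ standard normal in $\mathbb R^{1+k}$, and let

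$$\Pi=\{(t,y,-r\tau):|t|\le\sqrt k,\ \|y\|_\infty\le\tau/\sqrt k,\ 0\le\tau\le1\}.$$

Then $s(h)=\sqrt k|g_0|+(\|g\|_1/\sqrt k-r)_+$. The function $\|g\|_1/\sqrt k$ is $1$-Lipschitz and has mean $r+\lambda$. The pool $\{(\pm\sqrt k,0,0)\}$ thus shows that $\Gamma_2\le\lambda+1$.

With probability at least $1-Ne^{-\lambda^2/2}=1-1/N$, every sampled scenario has $\|g\|_1/\sqrt k>r$. Their solutions then have the form $(t_j,y_j,-r)$, with $\|y_j\|\le1$. The solution at the mean has the form $(t_0,0,0)$.

Fix this pool and let $Z=\max_j(y_j^\top g)_+$, so that $\mathbb EZ\le\lambda$ by (5.1). The event $\{t_0g_0\le0,\ |g_0|\ge1\}$ is independent of $Z$ and has probability above $0.15$. On this event, every member of the pool falls short of $s(h)$ by at least $r-Z$. Hence $e(U)\ge0.15(r-\lambda)\ge\sqrt k/10$. ∎

For example, let $N=k^{10}$ with $k$ large. Solving all these scenarios leaves a gap of order $\sqrt k$. Since $\Delta\le2\sqrt{k+1}$, Theorem 4.3 with $\theta=1$ shows that $k^3$ scenarios, shrunk halfway to the mean, leave an expected gap of $O(\sqrt{\log k})$.

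### 5.4. Deterministic rules.

Artificial right-hand sides are not enough if they are chosen without randomness.

**PROPOSITION 5.3.** *Let $h=(g,1)$, with $g$ standard normal in $\mathbb R^k$. For every deterministic rule with at most $e^{\sqrt k/4}$ solves, there is an instance with $\Delta\le2$, $\Gamma_2\le e^{-\sqrt k/4}$, and $e(U)\ge0.08-e^{-\sqrt k/4}$.*

*Proof.* Put $r=k^{1/4}$. Answer a right-hand side $(d,d_0)$ with $0$ if $\|d\|\le rd_0$. Otherwise answer $(y,-r)$, where $y$ is a unit vector with $y^\top d=\|d\|$. In both cases the value of the answer is $(\|d\|-rd_0)_+$.

When the rule has stopped, (5.2) with $t=k^{1/4}$ and a union bound give a unit vector $v$ with $v^\top d\le\|d\|/r$ for all the right-hand sides used. For each of them,

$$v^\top d-d_0\le(\|d\|-rd_0)/r\le(\|d\|-rd_0)_+.$$

All answers are therefore optimal for $\Pi=\operatorname{conv}(U\cup\{0,(v,-1)\})$.

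By (5.1), $\mathbb E(s_U(h))_+\le e^{\sqrt k/4}e^{-r^2/2}=e^{-\sqrt k/4}$. This bounds the gap of the pool $\{0,(v,-1)\}$. On the other hand, $\mathbb Es(h)\ge\mathbb E(v^\top g-1)_+>0.08$. ∎

### 5.5. General distributions.

Some hypothesis on the law of $h$ is needed, and independence of its components is not enough. The example below borrows the product distribution used for set disjointness in [2].

**PROPOSITION 5.4.** *Let $m=b^2$, with $b$ even and sufficiently large. Let the components of $-h$ be independent Bernoulli variables with parameter $1/(2b)$. For every rule with at most $e^{b/64}$ solves, there is an instance with $\Pi\subset[0,1]^m$, $\Gamma_b\le2^{-b}$, and $\mathbb Ee(U)\ge1/20$.*

*Proof.* Let $Y=\{y\in[0,1/(2b)]^m:\sum_ly_l=b/4\}$ and

$$\Pi_0=\{u\in[0,1]^m:u\ge y\text{ for some }y\in Y\}.$$

Partition the coordinates uniformly at random into sets $S_1,\dots,S_b$ of size $b$. Let $V$ consist of their indicator vectors $v_i$, and put $\Pi=\operatorname{conv}(\Pi_0\cup V)$.

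For a fixed partition, the variables $-v_i^\top h$ are independent nonnegative integers with mean $1/2$. Each is nonzero with probability at most $1/2$, so their minimum has mean at most $2^{-b}$. Since $s(h)\le0$, we obtain

$$-2^{-b}\le\mathbb Es_V(h)\le\mathbb Es(h)\le0,$$

and hence $\Gamma_b\le2^{-b}$.

Fix a right-hand side $d$, with positive and negative parts $d^+$ and $d^-$. Let $I$ index the $m/2$ smallest entries of $d^-$, and let $\tau$ be the largest of these entries. Start from $1/(2b)$ times the indicator vector of $I$, and raise to $1$ every coordinate at which $d$ is positive. The resulting point $u\in\Pi_0$ satisfies

$$u^\top d\ge\|d^+\|_1-\tau b/4,\qquad\text{whereas}\qquad v_i^\top d\le\|d^+\|_1-\tau|S_i\setminus I|.$$

Thus $v_i$ can be strictly better than all of $\Pi_0$ only if $|S_i\setminus I|<b/4$. By Hoeffding's inequality for sampling without replacement, this has probability at most $e^{-b/8}$. Couple the runs on $\Pi_0$ and $\Pi$ as in the proof of Theorem 5.1. Then $U\subset\Pi_0$ with probability at least $1-be^{b/64-b/8}$.

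For $y\in Y$, the variable $-2b\,y^\top h$ is a sum of independent variables in $[0,1]$, and its mean is $b/4$. Chernoff's bound gives $\mathbb P(y^\top h\ge-1/16)\le e^{-b/32}$. Since $h\le0$, the same bound holds for every $u\in\Pi_0$. Hence $U\subset\Pi_0$ implies $\mathbb Es_U(h)\le-(1-e^{-b/64})/16$. The average of $e(U)$ over the partition and the seed is therefore at least $1/16-o(1)$, and some partition gives the claim. ∎

## 6. Concluding remarks.

For normal right-hand sides, whenever a small pool of dual solutions gives a good lower bound, a comparable pool can be found without knowledge of the recourse structure. The change to a sampling oracle is small: each scenario is moved toward the mean before it is solved. The proof of Theorem 4.3 uses only linear optimization over a fixed polytope. It therefore applies equally to subproblems with a common bounded feasible set, continuous or integer, and normally distributed costs. This is the column-sharing counterpart suggested by the Dantzig–Wolfe remark in [21].

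The guarantees are relative, and they do not assert that $\Gamma_K$ is small. They count subproblem solves and concern bounds that are valid on every run. Evaluating $f(\hat x)$ is a separate task, and statistical estimates of $f_*$ are not subject to the lower bounds of section 5. Except for Proposition 5.2, those lower bounds do not apply to methods that inspect $W$ and $q$.

Three questions remain open. The optimal exponent for adaptive rules is determined here only to within one. We do not know whether a polynomial number of solves suffices for every log-concave distribution. Finally, when both costs and right-hand sides are random, a dual solution is no longer feasible for every scenario, and a different benchmark is needed.

## REFERENCES

[1] M. R. Ackermann, J. Blömer, and C. Sohler, *Clustering for metric and nonmetric distance measures*, ACM Trans. Algorithms, 6 (2010), article 59.

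[2] L. Babai, P. Frankl, and J. Simon, *Complexity classes in communication complexity theory*, in Proceedings of the 27th IEEE Symposium on Foundations of Computer Science, 1986, pp. 337–347.

[3] A. Banerjee, S. Merugu, I. S. Dhillon, and J. Ghosh, *Clustering with Bregman divergences*, J. Mach. Learn. Res., 6 (2005), pp. 1705–1749.

[4] W. Ben-Ameur and J. Neto, *Acceleration of cutting-plane and column generation algorithms: Applications to network design*, Networks, 49 (2007), pp. 3–17.

[5] P. Bizeul and B. Klartag, *Distances between non-symmetric convex bodies: Optimal bounds up to polylog*, preprint, arXiv:2510.20511, 2025.

[6] G. Boutoille and G. Pagès, *Zador theorem for optimal quantization with respect to Bregman divergences*, preprint, arXiv:2604.02354, 2026.

[7] E. M. Bronshteyn and L. D. Ivanov, *The approximation of convex sets by polyhedra*, Siberian Math. J., 16 (1975), pp. 852–853.

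[8] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed., Wiley, Hoboken, NJ, 2006.

[9] A. De, S. Nadimpalli, R. O'Donnell, and R. A. Servedio, *Sparsifying suprema of Gaussian processes*, preprint, arXiv:2411.14664, 2024.

[10] M. Drygala, S. Lattanzi, A. Maggiori, M. Stouras, O. Svensson, and S. Vassilvitskii, *Data-driven solution portfolios*, preprint, arXiv:2412.00717, 2024.

[11] J. L. Higle and S. Sen, *Stochastic decomposition: An algorithm for two-stage linear programs with recourse*, Math. Oper. Res., 16 (1991), pp. 650–669.

[12] M. Inaba, N. Katoh, and H. Imai, *Applications of weighted Voronoi diagrams and randomization to variance-based k-clustering*, in Proceedings of the 10th ACM Symposium on Computational Geometry, 1994, pp. 332–339.

[13] K. C. Kiwiel, *A proximal bundle method with approximate subgradient linearizations*, SIAM J. Optim., 16 (2006), pp. 1007–1023.

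[14] B. Klartag, *Logarithmic bounds for isoperimetry and slices of convex sets*, Ars Inven. Anal., (2023), paper 4.

[15] J. Kleinberg, C. Papadimitriou, and P. Raghavan, *Segmentation problems*, J. ACM, 51 (2004), pp. 263–280.

[16] G. Lan, A. Nemirovski, and A. Shapiro, *Validation analysis of mirror descent stochastic approximation method*, Math. Program., 134 (2012), pp. 425–458.

[17] L. Lovász and S. Vempala, *The geometry of logconcave functions and sampling algorithms*, Random Structures Algorithms, 30 (2007), pp. 307–358.

[18] N. Mazzi, A. Grothey, K. McKinnon, and N. Sugishita, *Benders decomposition with adaptive oracles for large scale optimization*, Math. Program. Comput., 13 (2021), pp. 683–703.

[19] A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro, *Robust stochastic approximation approach to stochastic programming*, SIAM J. Optim., 19 (2009), pp. 1574–1609.

[20] W. de Oliveira and C. Sagastizábal, *Level bundle methods for oracles with on-demand accuracy*, Optim. Methods Softw., 29 (2014), pp. 1180–1209.

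[21] W. Oliveira, C. Sagastizábal, and S. Scheimberg, *Inexact bundle methods for two-stage stochastic programming*, SIAM J. Optim., 21 (2011), pp. 517–544.

[22] Y. Song and J. Luedtke, *An adaptive partition-based approach for solving two-stage stochastic programs with fixed recourse*, SIAM J. Optim., 25 (2015), pp. 1344–1367.

[23] R. M. Van Slyke and R. J.-B. Wets, *L-shaped linear programs with applications to optimal control and stochastic programming*, SIAM J. Appl. Math., 17 (1969), pp. 638–663.

[24] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, Cambridge, UK, 2018.
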